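# Learning Entangled Single-Sample Gaussians with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to estimate the common mean of $n$ Gaussians with unknown variances from one sample of each. In the subset-of-signals model, where $m$ of the variances are at most 1, the answer is $1+\sqrt n/m^2$ bits, up to logarithmic factors. With this memory, a deterministic algorithm nearly attains the minimax error in one pass, whatever the order of the variances. With $o(\sqrt n/m^2)$ bits and a constant number of passes, no algorithm does noticeably better in the worst case than ignoring the data. We then determine the tradeoff between memory and sample size for every distribution of the variances, again up to logarithmic factors. It is governed by the Hellinger distance between two means at distance $R$, computed after all standard deviations below $R/s$ are raised to $R/s$, where $s$ is the memory. When an adversary orders the variances, this quantity is replaced by its convex envelope, which can cost polynomially more samples.

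## 1 Introduction

In entangled single-sample mean estimation, we observe one sample from each of $n$ Gaussians that share a mean and have unknown, unequal variances. Liang and Yuan (2020) introduced the subset-of-signals model, which assumes only that $m$ of the variances are at most 1. They proved that iterative truncation has error $O(\sqrt{n\ln n}/m)$ when $m=\Omega(\sqrt{n\ln n})$. They also proved lower bounds, which Compton and Valiant (2024) matched up to logarithmic factors. The resulting minimax rate is
$$\max\{\rho,\rho^{1/3}\},\qquad\text{where }\rho=\sqrt n/m^2 .$$

Iterative truncation has an advantage that the later estimators gave up. It remembers only a center, a width and a running sum. The rate-optimal estimators sort the whole sample or fit a nonparametric likelihood to it. It is natural to ask whether their accuracy requires this memory. For identically distributed scalar Gaussians the question hardly arises, since a running average is optimal. Here, however, an algorithm must decide what to keep before it knows which samples are informative.

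This work answers the question, which to our knowledge has not been studied. The quantity $\rho$ that governs the error also equals the memory requirement, for the following reason. The median confines the mean to an interval containing about $\sqrt n$ samples. The noise is essentially flat on this interval. Further progress therefore amounts to finding an item repeated $m$ times among $\sqrt n$ others, which takes about $\sqrt n/m^2$ bits.

### 1.1 Main Results

**Problem Setup.** The samples are $x_i=\mu+\sigma_i\xi_i$ for $i=1,\dots,n$, where $n\ge2$, $\sigma_i>0$, and the $\xi_i$ are independent standard normals. As in iterative truncation, a bound $|\mu|\le B$ is known. We write $\sigma_{(m)}$ for the $m$-th smallest $\sigma_i$, and $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$.

An *$(\ell,S)$-algorithm* reads $x_1,\dots,x_n$ in order, $\ell$ times, and keeps $S\ge1$ bits between samples. Its update may be any measurable function of the state, the current sample, the position, the pass number and a free random seed. Its output is a function of the final state and the seed.

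The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. The notation $\lesssim$ hides absolute constants, and $\tilde\Theta$ also hides logarithmic factors.

**Upper bound.** Our algorithm is a binary search driven by a small table of counts (Algorithm 1).

**Theorem 1.** *Let $B\ge1$ and $L=\ln(nB)$, and suppose $\sigma_{(m)}\le1$ with $m\ge CL^2$. With parameters depending only on $n,m,B$, Algorithm 1 makes one pass and uses $O(L^{9/2}\rho+L^2)$ bits. With probability at least $1-1/n$,*
$$|\hat\mu-\mu|\lesssim\max\{L^{7/2}\rho,\;L^{7/6}\rho^{1/3}\}.$$

For $m\ge n^{1/4}$ and polynomially bounded $B$, the minimax rate is thus nearly attained with polylogarithmic memory. The guarantee for iterative truncation starts only at $m\approx\sqrt n$, uses about $n/m$ passes, and gives an error larger by about $(n/m)^{1/3}$.

**Lower bound.** For $m$ polynomially below $n^{1/4}$, polynomial memory is needed to learn anything.

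**Theorem 2.** *Let $B\ge1$, $1\le m\le n$ and $\ell,S\ge1$. There is a distribution over instances, with $\sigma_{(m)}\le1$ and $\mu$ uniform on $[-B,B]$, on which every $(\ell,S)$-algorithm satisfies*
$$\Pr[|\hat\mu-\mu|\le\alpha B]\le\alpha+C(\ell S/\rho)^{1/3}\qquad\text{for all }\alpha\in(0,1).$$

The constant estimator $\hat\mu=0$ already succeeds with probability $\alpha$. The worst-case behavior is therefore all or nothing. Slightly above $\rho$ bits, the error is nearly minimax. Below $c\rho$ bits, the one-pass error is $\Omega(B)$, however large $B$ is.

**General variance distributions.** Now let $\sigma_1,\dots,\sigma_n$ be drawn independently from an arbitrary distribution $\lambda$. In *i.i.d. order* they are used as drawn. In *adversarial order*, an adversary who sees the $\sigma_i$, but not the $\xi_i$, first permutes them, possibly at random.

Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For a finite measure $\lambda$ on $(0,\infty)$, an integer $s\ge1$ and $R>0$, define
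$$H_s(\lambda,R)=h^2\big(g,\,g(\cdot+R)\big),\qquad g=\int\phi_{\max\{\sigma,R/s\}}\,d\lambda(\sigma).$$
For a target error $\epsilon\in(0,B)$, let $K=\lceil\log_{3/2}(B/\epsilon)\rceil$ and $R_k=(2/3)^kB$, so that $2\epsilon/3<R_K\le\epsilon$. Set
$$V_s^{\rm iid}=\min_{1\le k\le K}H_s(\lambda,R_k),\qquad V_s^{\rm adv}=\inf_{\lambda_1+\dots+\lambda_K=\lambda}\ \sum_{k=1}^KH_s(\lambda_k,R_k),$$
where the $\lambda_k$ are nonnegative measures. As a function of $\lambda$, the second quantity is the convex envelope of the first.

**Theorem 3.** *Let $V=V_s^{\rm iid}$ in i.i.d. order and $V=V_s^{\rm adv}$ in adversarial order. Algorithm 1 does not know $\lambda$, makes one pass, and uses $O((s+\ln n)\ln n+K)$ bits. If $nV\ge CK\ln n\ln(ns)$, then $|\hat\mu-\mu|\le\epsilon$ with probability at least $1-2/n$.*

**Theorem 4.** *Consider any $(\ell,S)$-algorithm, which may know $\lambda$, with $\ell S\ln n\le s$. In each of the following cases, there is $\mu\in[-B,B]$ for which $\Pr[|\hat\mu-\mu|\le\epsilon/12]\le1/3$.*

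- *The order is i.i.d. and $nV_s^{\rm iid}\le c$.*
- *The order is chosen by a suitable adversary, $\ell=1$, and $nV_s^{\rm adv}\le c/K$.*

So for every $\lambda$ and in both orders, the one-pass sample complexity with memory $s$ is $1/V$. This holds up to logarithmic factors in samples and memory, and a constant factor in accuracy. The two orders already differ polynomially for uniformly distributed standard deviations.

**Corollary 5.** *Let $\lambda$ be uniform on $(0,\tau]$ with $\tau\ge C$, and let $B=\tau$, $\epsilon=1$ and $1\le s\le\sqrt\tau$. Then*
$$1/V_s^{\rm iid}=\tilde\Theta(\tau),\qquad 1/V_s^{\rm adv}=\tilde\Theta\big(\tau^{8/7}s^{-2/7}\big).$$

## 2 Related Work

**Entangled distributions.** Chierichetti et al. (2014) initiated the problem. Pensia et al. (2019) and Devroye et al. (2023) analyzed median and modal estimators, and Diakonikolas et al. (2025) treated high dimensions. Han et al. (2026) obtained near-optimal rates by empirical Bayes. Compton and Valiant (2025) nearly attained the two-point Hellinger bound for centered mixtures of symmetric log-concave densities. None of these works restricts memory.

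We use two ideas of Compton and Valiant (2024, 2025). One is to compare the counts in two intervals that mirror each other about a candidate mean. The other is that a single interval captures the Hellinger distance up to logarithms. Lemma 8 is a version of the latter for Gaussian scale mixtures, with a minimum interval width and no dependence on the number of components. Smoothed information also appears in Gupta et al. (2022), where the sample size sets the smoothing radius. Here it is set by the memory and the current uncertainty.

**Estimation with limited memory.** Munro and Paterson (1980) studied selection in a stream, and Chien et al. (2010) studied space-efficient robust statistics. For unit-variance Gaussians, Wu et al. (2026) determined the risk under any memory budget. In one dimension they found that computing the mean takes essentially no more memory than storing the answer. Theorem 2 shows that unknown variances make this gap exponential.

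**The needle problem.** This problem asks whether a uniform stream contains a planted frequent element (Andoni et al., 2008). Lovett and Zhang (2023) proved a nearly tight memory bound, and Braverman et al. (2024) removed its logarithmic loss. Garg et al. (2026) treat other planted structures.

Our Lemma 9 is a form of the Lovett–Zhang bound for general densities, stated so that it applies to estimation. Its proof uses the cut-and-paste method of Bar-Yossef et al. (2004), an inequality of Jayram (2009), a bounded likelihood ratio as in Braverman et al. (2016), and the random interval systems of Lovett and Zhang. The new steps are to find a needle problem inside an arbitrary scale mixture (Lemma 10), to chain these problems across scales, and to show that one algorithm meets the resulting bounds.

## 3 Upper Bound

The algorithm maintains an interval of length $3R$ containing $\mu$, and tests on which side of the two trisection points $\mu$ lies. A test at a pivot $v$ compares the numbers of samples in $v+A$ and $v-A$, for a window $A\subset[0,\infty)$. Wide windows behave like the median. Narrow windows detect clusters of signals, and memory limits how narrow they can be. We use
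$$\mathcal A(R)=\Big\{[ju,(j+2)u]\;:\;u=2^iR/s,\ \ 0\le i\le\lceil\log_2(ns)\rceil,\ \ 0\le j\le2R/u\Big\},$$
with integers $i,j$. This family has $O(s+\ln n)$ members.

> **Algorithm 1: Mean Estimation via Mirrored Windows**
>
> **Input:** the stream, and $n,B,\epsilon,s$. Set $a=-B$ and $\theta=5\sqrt{\ln n}$.
>
> For $k=1,\dots,K$, run the following stage with current interval $[a,a+3R_k]$.
>
> 1. For each $v\in\{a+R_k,a+2R_k\}$ and $A\in\mathcal A(R_k)$, set the counters $N(v+A)$ and $N(v-A)$ to zero.
> 2. Read samples and update the counters until some $Z=\sqrt{N(v+A)}-\sqrt{N(v-A)}$ has $|Z|>2\theta$. If the stream ends first, stop.
> 3. If $Z>0$, discard the left third of the interval and set $a\leftarrow a+R_k$. Otherwise discard the right third.
>
> **Output:** the midpoint $\hat\mu$ of the current interval.

The interval is encoded by at most $K$ binary decisions, so the memory is $O((s+\ln n)\ln n+K)$ bits.

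**Remark.** Passes can be traded for memory. With $rK$ passes, each stage can compute its counters on the whole stream, a $1/r$ fraction of them per pass, and stop if no test fires. This takes $O((s/r+\ln n)\ln n+K)$ bits. The proof of Theorem 1 then applies with the single block $J=[n]$ and $m'=m$, and needs only $m\ge C\ln n$. Hence the product $\ell S$ in Theorem 2 is tight up to logarithmic factors.

### 3.1 Proof of Theorem 1

For a finite measure $\lambda$ on $(0,\infty)$, let $f=\int\phi_\sigma\,d\lambda(\sigma)$ and define
$$F(w)=\int_0^wf,\qquad D(w,R)=F(w)+F(R)-F(w+R)=\int_0^w\big(f(x)-f(x+R)\big)dx,$$
$$G_s(\lambda,R)=\sup_{w\ge R/s}\frac{D(w,R)^2}{F(w)},$$
with $G_s(0,R)=0$. The function $F$ is concave. The function $D$ is symmetric and nondecreasing in each argument, with $0\le D(w,R)\le F(R)=D(\infty,R)$. Concavity also gives
$$F(w)\le D(w,R)+\frac wRF(R).\tag{1}$$

A unit mass at $\sigma$ contributes $d(w/\sigma,R/\sigma)$ to $D(w,R)$, where $d$ is the function $D$ of the standard normal. We will use
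$$d(\tfrac12,\tfrac12)\ge\tfrac1{25},\qquad d(w,R)\ge\tfrac1{11}\min\{R,1\}\quad\text{for }w\ge1.\tag{2}$$
The first value is $0.0415\ldots$. The second bound holds because $\phi_1(x)-\phi_1(x+1)\ge\phi_1(1)(1-e^{-1/2})>1/11$ on $[0,1]$.

In the next two lemmas the samples are independent, and $\sigma_i$ has an arbitrary law $\lambda^{(i)}$. Fixed variances correspond to point masses. A *block* is a set $J$ of consecutive positions. Put $\lambda_J=\sum_{i\in J}\lambda^{(i)}$, let $N_J(U)$ count the samples of $J$ that lie in $U$, and let $\bar N_J(U)=\mathbb EN_J(U)$.

**Lemma 6.** *With probability at least $1-1/n$, every block $J$ and every interval $U$ satisfy $\big|\sqrt{N_J(U)}-\sqrt{\bar N_J(U)}\big|\le\theta$.*

The proof is in Appendix A. Call this event $\mathcal E$. Say that a block is *quiet* for a stage if none of that stage's tests fires on the counts of the block.

**Lemma 7.** *On $\mathcal E$, the current interval always contains $\mu$. Moreover, every block $J$ that is quiet for stage $k$ satisfies $G_s(\lambda_J,R_k)\le\gamma:=1024\theta^2$.*

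*Proof.* If $\mu\le v$ and $y\ge0$, then $v-y$ is at least as close to $\mu$ as $v+y$ is. Hence $\bar N_J(v+A)\le\bar N_J(v-A)$, and so $Z\le2\theta$. Symmetrically, $\mu\ge v$ implies $Z\ge-2\theta$. Every decision is therefore correct.

Now let $J$ be nonempty and quiet, let $R=R_k$, and take $f,F,D$ for $\lambda_J$. One pivot $v$ has $\Delta=|\mu-v|\in[R/2,2R]$. By symmetry, assume $\mu=v+\Delta$.

For $w\in[R/s,nR]$, choose a scale $u\in[w,2w)$ of $\mathcal A(R)$, and let $j=\lfloor\Delta/u\rfloor$. The window $A=[ju,(j+2)u]$ contains $[\Delta,\Delta+w]$. Since the integrand below is nonnegative,
$$\bar N_J(v+A)-\bar N_J(v-A)=\int_A\big(f(y-\Delta)-f(y+\Delta)\big)dy\ge D(w,2\Delta)\ge D(w,R).$$
Also $\bar N_J(v+A)\le2F(u)\le4F(w)$. As $J$ is quiet,
$$4\theta\ge\sqrt{\bar N_J(v+A)}-\sqrt{\bar N_J(v-A)}\ge\frac{D(w,R)}{4\sqrt{F(w)}}.$$
Thus $D(w,R)^2/F(w)\le256\theta^2$.

Finally let $w>nR$. If $F(R)\le1$, then $D(w,R)^2/F(w)\le D(w,R)\le1$. Otherwise, (1) and $F\le n/2$ give
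$$D(nR,R)\ge F(R)-F(nR)/n\ge F(R)/2\ge D(w,R)/2.$$
So the ratio at $w$ is at most four times the ratio at $nR$. ∎

We can now prove Theorem 1. Take $\epsilon=n^{-1/2}$, so that $K\lesssim L$. Set
$$m'=\frac m{2K},\qquad W=\frac{242\,\gamma^{3/2}\sqrt n}{m'^2}\lesssim L^{7/2}\rho,\qquad s=\lfloor W\rfloor+1.$$
This gives the stated memory. The assumption on $m$ ensures $m'\ge22\gamma$.

Work on $\mathcal E$. If all $K$ stages finish, the error is at most $R_K\le\epsilon\le\rho^{1/3}$. Otherwise the stages partition the stream into at most $K$ blocks. Each block is quiet for its stage once its last sample is removed. Hence some quiet block $J$ contains at least $(m-K)/K\ge m'$ samples with $\sigma_i\le1$. Let $R$ be the value of $R_k$ in its stage. The final error is at most $3R/2$.

Letting $w\to\infty$ in Lemma 7 gives $F(R)\le\sqrt{\gamma n}$, where $F$ and $D$ refer to $\lambda_J$.

**Case 1: $R\le1$.** Take $w=1$. By (2), Lemma 7 and concavity,
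$$(m'R/11)^2\le\gamma F(1)\le\gamma F(R)/R\le\gamma^{3/2}\sqrt n/R.$$
Hence $R\le W^{1/3}$.

**Case 2: $R>1$.** Take $w=\max\{1,R/s\}$. Then $D=D(w,R)\ge m'/11\ge2\gamma$. By Lemma 7 and (1),
$$D^2\le\gamma D+\gamma^{3/2}\sqrt n\,w/R\le D^2/2+\gamma^{3/2}\sqrt n\,w/R.$$
So $\min\{R,s\}=R/w\le W$. Since $s>W$, we get $R\le W$. ∎

### 3.2 Proof of Theorem 3

From here on we use standard properties of the Hellinger distance. On finite measures, $h$ is a metric that does not increase under Markov kernels. Its square is jointly convex and homogeneous of degree one, hence subadditive. Therefore $H_s(\lambda,R)$ is convex, homogeneous and subadditive in $\lambda$. For probability measures, $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$, and $h^2$ is subadditive over products.

The next lemma, proved in Appendix A, relates the windows to $H_s$.

**Lemma 8.** *Let $\lambda$ be a finite measure on $(0,\infty)$.*

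*(a) If $F$ and $D$ are computed after replacing $\sigma$ by $\max\{\sigma,R/s\}$, then $D(w,R)^2\le4H_s(\lambda,R)F(w)$ for all $w\in(0,\infty]$.*

*(b) If $\lambda$ has mass at most $n$, then $H_s(\lambda,R)\lesssim1+G_s(\lambda,R)\ln(ns)$.*

Let $\mathcal B$ be the event that $\mathcal E$ holds but not all stages finish. On $\mathcal E\setminus\mathcal B$ the error is at most $\epsilon$, so it suffices to show $\Pr[\mathcal B]\le1/n$.

On $\mathcal B$, the stages partition $[n]$ into blocks $J_1,\dots,J_K$, some possibly empty. The last sample of a block adds at most 2 to $H_s$. Lemmas 7 and 8(b) thus give
$$H_s(\lambda_{J_k},R_k)\le\Gamma\quad\text{for all }k,\qquad\text{where }\Gamma=O(\ln n\ln(ns)).\tag{3}$$

**Case 1: i.i.d. order.** Apply the lemmas with $\lambda^{(i)}=\lambda$. Then $\lambda_{J_k}=|J_k|\lambda$, and (3) gives $nV_s^{\rm iid}\le K\Gamma$. This contradicts the hypothesis, so $\mathcal B$ is empty.

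**Case 2: adversarial order.** Apply the lemmas conditionally on the ordered variances, so that $\lambda_J$ is a sum of point masses. Suppose $\Pr[\mathcal B]>1/n$. Put $\lambda_k'=\mathbb E[\lambda_{J_k}\mid\mathcal B]/n$ and $\lambda'=\sum_k\lambda_k'$. By (3) and Jensen's inequality,
$$\sum_kH_s(\lambda_k',R_k)\le K\Gamma/n.$$

We transfer this decomposition to $\lambda$ using the conditioning argument of Csiszár (1984). Given $\mathcal B$, the law of the original draws $\sigma_1,\dots,\sigma_n$ has density at most $n$ with respect to $\lambda^{\otimes n}$. The average of its marginals is $\lambda'$. Relative entropy to a product measure is superadditive and convex, so $h^2(\lambda',\lambda)\le\mathrm{KL}(\lambda'\|\lambda)\le(\ln n)/n$.

Choose versions $y_k\ge0$ of $d\lambda_k'/d\lambda'$ that sum to one everywhere, and set $\lambda_k=y_k\lambda$. Then $\sum_k\lambda_k=\lambda$ and $\sum_kh^2(\lambda_k,\lambda_k')=h^2(\lambda,\lambda')$. By data processing and the triangle inequality,
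$$H_s(\lambda_k,R_k)^{1/2}\le H_s(\lambda_k',R_k)^{1/2}+2h(\lambda_k,\lambda_k').$$
Squaring and summing gives $nV_s^{\rm adv}\le2K\Gamma+8\ln n$, again contradicting the hypothesis. ∎

## 4 Lower Bound

Both lower bounds split the samples into two groups. The wide samples can be recentered without noticeably changing their joint law. The narrow samples may determine the mean accurately, but they are too rare for a small memory to find.

**Remark.** With $s=\infty$, the function $H_s(\lambda,R)$ is nondecreasing in $R$, and both $V_s^{\rm iid}$ and $V_s^{\rm adv}$ reduce to the usual two-point quantity $H_\infty(\lambda,R_K)$. For finite $s$, monotonicity fails. An algorithm can be stuck at a coarse scale even though all sufficiently fine scales would be easy.

### 4.1 Proof of Theorem 2

The following lemma is proved in Appendix B.

**Lemma 9.** *Let $z$ be random, and let $P$ and $Q_z$ be densities with $\mathbb E_zQ_z\le\kappa P$. Let $O$ be the output law of an $(\ell,S)$-algorithm on $N$ independent samples from $P$. Let $O_z$ be its output law when the samples at certain planted positions are instead drawn independently from $Q_z$.*

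*(a) If one position is planted in each member of a family $\mathcal J$ of disjoint blocks, uniformly and independently, then*
$$\mathbb E_zh^2(O_z,O)\le4\kappa\ell S\sum_{J\in\mathcal J}\frac1{|J|}.$$

*(b) If each position is planted independently with probability $p$, then*
$$\mathbb E_z\mathrm{TV}(O_z,O)\lesssim\sqrt{\kappa\ell S\,p^2N\ln(2N)}.$$

We bound $\kappa$ as follows. If $\sigma\le R$ and $z$ is uniform on $[-r,r]$ with $R/2\le r\le R$, then
$$\mathbb E_z\phi_\sigma(x-z)\le\frac1R\Pr[\sigma\xi_1\ge|x|-R]\le\frac1Re^{-(|x|-R)_+^2/(2R^2)}\le\frac2Re^{-x^2/(4R^2)}.\tag{4}$$
The last step uses $(|x|-R)_+^2\ge x^2/2-R^2$.

To prove Theorem 2, let $\zeta=(\ell S/\rho)^{1/3}$. We may assume $\zeta\le1$. Take $m$ disjoint blocks of length $\lfloor n/m\rfloor\ge n/(2m)$. Give one uniformly random position in each block standard deviation 1, and give all other positions standard deviation $\tau=2B\sqrt n/\zeta$. Draw $\mu$ uniformly from $[-B,B]$.

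First recenter the samples of standard deviation $\tau$ at zero. This changes the law of the stream by at most $\zeta$ in total variation, since the relative entropy is at most $nB^2/(2\tau^2)\le\zeta^2$.

The new stream is that of Lemma 9(a), with $z=\mu$, $P=\phi_\tau$ and $Q_z=\phi_1(\cdot-z)$. By (4) with $r=R=B$, we may take $\kappa\lesssim\tau/B\lesssim\sqrt n/\zeta$. Therefore
$$\mathbb E_zh^2(O_z,O)\lesssim\frac{\sqrt n}\zeta\cdot\ell S\cdot\frac{m^2}n=\zeta^2.$$
On average over $\mu$, the true output law is thus within $O(\zeta)$ in total variation of the fixed law $O$. An output drawn from $O$ is independent of $\mu$, so it lies within $\alpha B$ of $\mu$ with probability at most $\alpha$. ∎

### 4.2 Proof of Theorem 4

The main step shows that a small value of $H_s$ forces the structure used above, for any $\lambda$.

**Lemma 10.** *Let $\lambda$ be a probability measure, and let $z$ be uniform on $[-r,r]$ with $R/2\le r\le R$. Let $M_z$ be the output law of an $(\ell,S)$-algorithm on $N\le n$ samples with mean $z$ and standard deviations drawn i.i.d. from $\lambda$. If $\ell S\ln n\le s$, there is a law $M$, not depending on $z$, with*
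$$\mathbb E_z\mathrm{TV}(M_z,M)\lesssim\sqrt{NH_s(\lambda,R)}.$$

*Proof.* Put $\delta=R/s$, $t=H_s(\lambda,R)$ and $p=\lambda(\sigma<\delta)$. Let $b=\int_{\sigma\ge\delta}\phi_\sigma\,d\lambda$. The noise density and its raised version are
$$f=b+p\nu,\qquad g=b+p\phi_\delta,$$
where $\nu$ is a mixture of densities $\phi_\sigma$ with $\sigma<\delta$. A subscript $z$ on a density denotes translation by $z$.

Since $\sqrt g$ is a mixture of indicators of centered intervals, $\int\sqrt{gg_z}$ is nonincreasing in $|z|$. Hence $h^2(g_z,g)\le t$ for $|z|\le R$.

**Case 1: $p\le2500t$.** Then $h(f_z,g)\le\sqrt{2p}+\sqrt t\lesssim\sqrt t$. Let $M$ be the output law on $N$ samples from $g$.

**Case 2: $p>2500t$.** We first show that a flat background must be present. Let
$$q=\lambda(\sigma\le2R)\ge p,\qquad\beta=\int_{\sigma>2R}\sigma^{-1}d\lambda,$$
and compute $F$ and $D$ from $g$. We have $F(R)\le(q+R\beta)/2$, and $D(R,R)\ge q/25$ by (2). Lemma 8(a) gives
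$$q^2\le1250\,t\,(q+R\beta)\le q(q+R\beta)/2.$$
Thus $q\le R\beta$ and $F(R)\le R\beta$. In particular, $\beta>0$ and $p<1$.

Next, $D=D(\delta,R)\ge p/11\ge8t$. Lemma 8(a) and (1) give $D^2\le4t(D+\delta\beta)\le D^2/2+4t\delta\beta$. Together with the definition of $\beta$, this yields
$$p^2\lesssim t\delta\beta,\qquad b(x)\ge\frac\beta{\sqrt{2\pi}}e^{-x^2/(8R^2)}.\tag{5}$$

We can now recenter the background. Since $\delta\le R$, (5) gives
$$h^2(g,b)\le\int\frac{p^2\phi_\delta^2}b\le\frac{p^2}{\beta\delta}\lesssim t.$$
Consequently,
$$h(f_z,\,b+p\nu_z)\le h(b_z,b)\le h(g_z,g)+2h(g,b)\lesssim\sqrt t.$$
Replacing $f_z$ by $b+p\nu_z$ in all $N$ samples therefore costs $O(\sqrt{Nt})$ in total variation.

The resulting stream is that of Lemma 9(b), with $P=b/(1-p)$ and $Q_z=\nu_z$. By (4) and (5), we may take $\kappa\lesssim1/(R\beta)$, so that $\kappa p^2\lesssim t/s$. With $M=O$, the remaining distance is $O(\sqrt{Nt\,\ell S\ln(2N)/s})=O(\sqrt{Nt})$. ∎

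For i.i.d. order, apply Lemma 10 with $r=R=R_k$, where $k$ attains $V_s^{\rm iid}$. An output independent of $z$ lies within $R/4$ of $z$ with probability at most $1/4$. Since $R/4\ge\epsilon/12$, the average success probability is at most $1/4+O(\sqrt c)\le1/3$.

For adversarial order, choose $\lambda=\sum_k\lambda_k$ with $\sum_kH_s(\lambda_k,R_k)\le2c/(nK)$. The adversary independently gives each $\sigma_i$ the label $k$ with probability $(d\lambda_k/d\lambda)(\sigma_i)$. It then sorts stably by label, so that coarse scales come first.

Condition on the label counts $n_1,\dots,n_K$ and on the algorithm's seed. The segments are then independent. Segment $k$ has standard deviations drawn i.i.d. from $\lambda_k/|\lambda_k|$, where $|\lambda_k|$ is the total mass. Put $t_k=H_s(\lambda_k/|\lambda_k|,R_k)$, with $t_k=0$ if $\lambda_k=0$.

Let $r_k\in(R_k/2,R_k]$ be of the form $2^{-j}B$. The partitions of $[-B,B]$ into cells of length $2r_k$ are nested. Draw $\mu$ uniformly from $[-B,B]$. Let $I_k$ be its cell at level $k$, with $I_0=[-B,B]$, and let $M_k(\mu)$ be the law of the state after segment $k$. We claim that there are laws $\tilde M_k(I_k)$, depending only on the cell, such that
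$$\mathbb E_\mu\mathrm{TV}\big(M_k(\mu),\tilde M_k(I_k)\big)\le C\sum_{j\le k}\sqrt{n_jt_j}.\tag{6}$$

This is trivial for $k=0$. For the inductive step, start segment $k$ from a state drawn from $\tilde M_{k-1}(I_{k-1})$. By data processing, this costs at most the bound for $k-1$. Given $I_k$, the mean is uniform on $I_k$ and the new starting state is independent of it, so this state can serve as a seed. Apply Lemma 10, translated to $I_k$, with the final state as the output. This proves (6).

An output depending on $\mu$ only through $I_K$ lies within $r_K/4$ of $\mu$ with probability at most $1/4$, and $r_K/4>\epsilon/12$. Since $\mathbb En_k=n|\lambda_k|$,
$$\mathbb E\sum_k\sqrt{n_kt_k}\le\Big(Kn\sum_kH_s(\lambda_k,R_k)\Big)^{1/2}\le\sqrt{2c}.$$
The average success probability is again at most $1/3$. ∎

## 5 Conclusion

In the subset-of-signals model, $\tilde\Theta(1+\sqrt n/m^2)$ bits are necessary for any nontrivial estimate and sufficient for a nearly minimax one. The point $m=n^{1/4}$, where the minimax error starts to vanish, is thus also where memory stops being an obstacle. For general variance distributions, the function $H_s$ determines the effect of both memory and order. We have not determined the exact logarithmic factors, and the one-pass guarantee of Theorem 1 does not cover $m<C\ln^2(nB)$.

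## References

- A. Andoni, A. McGregor, K. Onak, and R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv:0808.2222, 2008.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. *STOC*, 2024.
- S. Chien, K. Ligett, and A. McGregor. Space-efficient estimation of robust statistics and distribution testing. *ICS*, 2010.
- F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi. Learning entangled single-sample Gaussians. *SODA*, 2014.
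- S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.
- S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.
- L. Devroye, S. Lattanzi, G. Lugosi, and N. Zhivotovskiy. On mean estimation for heteroscedastic random variables. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.
- I. Diakonikolas, D. M. Kane, S. Liu, and T. Pittas. Entangled mean estimation in high-dimensions. arXiv:2501.05425, 2025.
- S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- S. Gupta, J. C. H. Lee, E. Price, and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
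- Y. Han, A. Shetty, and J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
- Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*, 2020.
- S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658, 2023.
- J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.
- A. Pensia, V. Jog, and P.-L. Loh. Estimating location parameters in entangled single-sample distributions. arXiv:1907.03087, 2019.
- Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

## Appendix A. Proofs for Upper Bound

### A.1 Proof of Lemma 6

Let $N$ be a sum of independent Bernoulli variables, with $\mathbb EN=a$. The Chernoff exponent at $y$, in either tail, is at least $y\ln(y/a)-y+a\ge(\sqrt y-\sqrt a)^2$. Hence $\Pr[|\sqrt N-\sqrt a|>u]\le2e^{-u^2}$.

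For each block $J$, partition the line into $|J|$ intervals of $\bar N_J$-mass one. There are at most $n^4$ pairs consisting of a block and a union of consecutive cells. With $u=\sqrt{6\ln n}$, all of them have deviation at most $u$, except with probability $2/n^2\le1/n$.

Any interval lies between two such unions, the inner one possibly empty, whose masses differ by at most 2. Its deviation is therefore at most $u+\sqrt2\le\theta$. ∎

### A.2 Proof of Lemma 8

Let $\delta=R/s$, and let $g$ be the raised density in the definition of $H_s$. Throughout, $F$ and $D$ are computed from $g$.

**(a)** The interval $[0,w]$ has mass $F(w)$ under $g$ and mass $F(w)-D(w,R)$ under $g(\cdot+R)$. By data processing,
$$H_s(\lambda,R)\ge\Big(\sqrt{F(w)}-\sqrt{F(w)-D(w,R)}\Big)^2\ge\frac{D(w,R)^2}{4F(w)}.$$

**(b)** Raising the standard deviations to $\delta$ does not increase $D$. For $w\ge\delta$ it keeps at least $2/3$ of $F(w)$, because $\int_0^1\phi_1>1/3$. So it increases $G_s$ by a factor of at most $3/2$, and it leaves $H_s$ unchanged. We may therefore assume that $\lambda$ is nonzero and supported on $[\delta,\infty)$. Write $G=G_s(\lambda,R)$.

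Let $\eta(x)=g(x)-g(x+R)$. The integrand $(\sqrt{g(x)}-\sqrt{g(x+R)})^2$ is symmetric about $-R/2$, and its value at $x\in[-R/2,0]$ is at most its value at $|x|$. Thus
$$H_s(\lambda,R)\le4\int_0^\infty\eta^2/g.\tag{7}$$

We have $\eta(x)=\int\phi_\sigma(x)\chi_\sigma(x)\,d\lambda$, where
$$\chi_\sigma(x)=1-e^{-(2xR+R^2)/(2\sigma^2)}$$
is nonnegative, increasing and concave on $[0,\infty)$. We claim that
$$\frac{\eta(x)^2}{g(x)}\lesssim\frac{D(x,R)^2}{xF(x)}\qquad\text{for all }x>0.\tag{8}$$

**Case 1: $F(x)\le2xg(x)$.** For $0\le y\le x$ we have $\phi_\sigma(y)\chi_\sigma(y)\ge\phi_\sigma(x)\chi_\sigma(x)\,y/x$. Integrating gives $D(x,R)\ge x\eta(x)/2$. Then (8) follows from $g(x)\ge F(x)/(2x)$.

**Case 2: $F(x)>2xg(x)$ and $x\le R$.** Here $D(x,R)\ge F(x)-xg(R)\ge F(x)/2$, while $\eta(x)^2/g(x)\le g(x)\le F(x)/x$. These give (8).

**Case 3: $F(x)>2xg(x)$ and $x>R$.** By concavity, $D(x,R)\ge F(R)-Rg(x)\ge RF(x)/(2x)$. With $u=x/\sigma$, we have $\chi_\sigma(x)\le3u^2R/(2x)$ and $\phi_\sigma(x)=u\phi_1(u)/x$. Cauchy–Schwarz and the bound $u^5\phi_1(u)\lesssim\int_0^u\phi_1$ give
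$$\frac{\eta(x)^2}{g(x)}\le\int\phi_\sigma(x)\chi_\sigma(x)^2d\lambda\lesssim\frac{R^2}{x^3}\int u^5\phi_1(u)\,d\lambda\lesssim\frac{R^2F(x)}{x^3}.$$
This proves (8).

It remains to integrate. By (8), the range $[\delta,nR]$ contributes $O(G\ln(ns))$ to (7). On $[0,\delta]$ we have $\eta(x)\le\sqrt e\,\eta(\delta)$ and $g(x)\ge g(\delta)$, so (8) at $x=\delta$ bounds this contribution by $O(G)$. Finally,
$$\int_{nR}^\infty\eta^2/g\le\int_{nR}^\infty\eta=\int_{nR}^{nR+R}g\le F(nR)/n\le\tfrac12.\qquad∎$$

## Appendix B. Proofs for Lower Bound

### B.1 Proof of Lemma 9(a)

By convexity we may fix the seed. Complete $\mathcal J$ to a partition of $[N]$ into blocks. The *transcript* $\Pi$ lists the state at the end of every block in every pass, and it determines the output.

Fix $z$. For $\mathcal T\subseteq\mathcal J$, let $\Pi_{\mathcal T}$ be the law of the transcript when only the blocks in $\mathcal T$ contain a planted position. Put $\psi(\mathcal T)=h^2(\Pi_{\mathcal T},\Pi_\emptyset)$.

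We first derive Jayram's inequality. A given transcript occurs exactly when each block maps its $\ell$ prescribed entry states to its prescribed exit states. Its probability is therefore a product over blocks. For disjoint $\mathcal T,\mathcal T'$, this gives $\Pi_{\mathcal T}\Pi_{\mathcal T'}=\Pi_\emptyset\Pi_{\mathcal T\cup\mathcal T'}$ pointwise. Hence $h^2(\Pi_{\mathcal T},\Pi_{\mathcal T'})=\psi(\mathcal T\cup\mathcal T')$.

Take disjoint sets $\mathcal T_1,\dots,\mathcal T_k$ with $k$ even, and let $u_i=\sqrt{\Pi_{\mathcal T_i}}-\sqrt{\Pi_\emptyset}$. Then
$$\sum_{i<j}\psi(\mathcal T_i\cup\mathcal T_j)=\sum_{i<j}\|u_i-u_j\|^2\le k\sum_i\|u_i\|^2=k\sum_i\psi(\mathcal T_i).$$
A random perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while increasing $\sum\psi$ by a factor of at most $k/(k-1)$. Start from singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
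$$\psi(\mathcal J)\le4\sum_{J\in\mathcal J}\psi(\{J\}).\tag{9}$$

Now consider one block $J$. Let $\Pi^{i,x}$ be the law of the transcript when $x_i=x$ and all other samples are drawn from $P$. By convexity, $\mathbb E_zQ_z\le\kappa P$, and $h^2\le\mathrm{KL}$,
$$\mathbb E_z\psi(\{J\})\le\frac\kappa{|J|}\sum_{i\in J}\int h^2(\Pi^{i,x},\Pi_\emptyset)P(x)\,dx\le\frac\kappa{|J|}\sum_{i\in J}I(x_i;\Pi).$$
The mutual information is computed with all samples drawn from $P$. By independence,
$$\sum_{i\in J}I(x_i;\Pi)\le I(x_J;\Pi)\le I(x_J;\Pi\mid x_{J^c})\le\ell S.$$
The last step holds because, given $x_{J^c}$, the $\ell$ exit states of $J$ determine $\Pi$. Combining this with (9) proves the claim. ∎

### B.2 Proof of Lemma 9(b)

Halve $[N]$ recursively to obtain a binary tree of blocks of depth $\lceil\log_2N\rceil$. Let $\mathcal J$ consist of the maximal nodes that contain exactly one planted position. These nodes are disjoint and cover all planted positions.

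Moving a planted position within its node changes neither $\mathcal J$ nor the probability of the planted set. So conditionally on $\mathcal J$ we are in the setting of part (a). With $Y=\sum_{J\in\mathcal J}1/|J|$, it follows that
$$\mathbb E_z\mathrm{TV}(O_z,O)\le2\sqrt{\kappa\ell S}\;\mathbb E\sqrt Y.$$

The root belongs to $\mathcal J$ with probability at most $Np$, and then $Y=1/N$. Any other node $J$ belongs to $\mathcal J$ only if both $J$ and its sibling $J'$ contain a planted position. This has probability at most $p^2|J||J'|$. The non-root nodes therefore contribute at most $p^2N\lceil\log_2N\rceil$ to $\mathbb EY$. Hence $\mathbb E\sqrt Y\le p\sqrt N+p\sqrt{N\lceil\log_2N\rceil}$. ∎

## Appendix C. Proof of Corollary 5

Here $K\lesssim\ln\tau$ and $2/3<R_k\le\tau$. Below, $F$ and $D$ are computed after raising, as in Lemma 8(a). For every measure dominated by $\lambda$ and every $w\in[2/3,\tau]$,
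$$F(w)\le\frac1\tau\int_0^\tau\min\{1,w/\sigma\}\,d\sigma\lesssim\frac{w\ln\tau}\tau.\tag{10}$$
We also use $h^2(\phi_\sigma,\phi_\sigma(\cdot+R))\le\min\{2,R^2/\sigma^2\}$.

**I.i.d. order.** Subadditivity gives $H_s(\lambda,R_K)\le\tau^{-1}\int_0^\tau\min\{2,\sigma^{-2}\}d\sigma\lesssim1/\tau$. For any $R=R_k$, (2) gives $D(R,R)\gtrsim R/\tau$. Then Lemma 8(a) and (10) give $H_s(\lambda,R)\gtrsim1/(\tau\ln\tau)$.

**Adversarial order.** Let $T=(\tau/s^2)^{1/7}\ge1$. We must show $V_s^{\rm adv}=\tilde\Theta(1/(\tau T))$.

For the upper bound, assign the range $T<\sigma<\tau/2$ to the scale $R_K$. It contributes at most $\tau^{-1}\int_T^\infty\sigma^{-2}d\sigma=1/(\tau T)$. Assign the rest to a scale $R=R_k$ within a factor $3/2$ of $\sqrt{\tau/T}$.

The raised density of this second piece is $g=b+(T/\tau)\nu$. Here $b$ comes from $\sigma\ge\tau/2$ and satisfies $b(x)\gtrsim\tau^{-1}e^{-2x^2/\tau^2}$, while $\nu$ is a mixture of densities $\phi_\sigma$ with $R/s\le\sigma\le\tau/2$. By Jensen's inequality, $\int\nu^2/b\lesssim\tau s/R$. The piece therefore contributes at most
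$$2h^2(b,b(\cdot+R))+8h^2(g,b)\lesssim\frac{R^2}{\tau^2}+\frac{T^2s}{\tau R}\lesssim\frac1{\tau T}.$$

For the lower bound, take any decomposition of $\lambda$. Some $\lambda_k$ has mass $p\ge T/(K\tau)$ on $(0,T]$. Put $R=R_k$ and $H=H_s(\lambda_k,R)$.

If $R\le sT$, then $D(T,R)\gtrsim p/T$ by (2). Lemma 8(a) and (10) give $H\gtrsim1/(K^2\tau T\ln\tau)$.

If $R>sT$, then $D=D(R/s,R)\ge p/11$. Lemma 8(a) at $w=\infty$ gives $F(R)\le\sqrt{2H}$. At $w=R/s$, together with (1), it gives $D^2\le4H(D+\sqrt{2H}/s)$. Hence
$$H\gtrsim\min\{p,(p^2s)^{2/3}\}\ge\frac1{K^{4/3}\,\tau T}.\qquad∎$$
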